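# The Cost of Many Outputs: Nearly Tight Contraction Inequalities for Multi-Class and Vector-Valued Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning guarantees for predictors with $c$ outputs usually rest on a contraction inequality, which bounds the Rademacher complexity of the loss by that of a single output. For arbitrary hypothesis sets, $\ell_\infty$-Lipschitz losses and samples of size $m$, the best known factors are $c$ and $\sqrt c\,\log^{3/2+\delta}m$. Whether the logarithm is needed has remained open. We determine the optimal factor, up to powers of $\log\log m$, for all $c\le\sqrt m$. It is $\min\{c,\sqrt{c\log c}\,\log m\}$ for $\ell_\infty$-Lipschitz losses and $\min\{c,\sqrt{c\log c\,\log m}\}$ for the multi-class margin. In particular, the exponent $3/2$ cannot be lowered in general, and any factor that does not depend on $m$ must be linear in $c$, even for the margin. We also determine the factor for every $\ell_p$ norm, and extend the analysis to general norms and to outputs of unequal complexity.

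## 1. Introduction

Predictors with many outputs are common in machine learning. A multi-class classifier has one score per class, and a multi-label predictor has one per label. The complexity of a single score is often well understood, but a learning guarantee requires the complexity of the loss, which depends on all $c$ scores at once. A contraction inequality passes from the former to the latter, and the factor it loses decides how the guarantee scales with $c$. Existing results fall into three groups; Appendix A gives further references.

**Bounds on a fixed sample.** The multi-class margin bound of Koltchinskii & Panchenko (2002) is quadratic in $c$. Kuznetsov et al. (2014) made it linear, and the vector contraction inequality (Maurer, 2016; Cortes et al., 2016) gives a linear factor for every $\ell_2$-Lipschitz loss. If the scores are measured on the same sample as the loss, the linear factor cannot be improved (Foster & Rakhlin, 2019).

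**Bounds for specific hypothesis sets.** A much milder dependence on $c$ holds for kernel-based hypotheses whose weight vectors share a norm constraint (Lei et al., 2019). These results rely on the structure of the hypothesis set.

**Bounds via covering numbers.** Guermeur (2017) and Musayeva et al. (2019) obtain a sublinear dependence on $c$ under assumptions on the fat-shattering dimension. The result closest to ours is due to Foster & Rakhlin (2019). They measure each score by its worst-case Rademacher complexity, at most $r$, and prove a factor $O_\delta(\sqrt c\,\log^{3/2+\delta}(1/r))$ for bounded scores, bounded $\ell_\infty$-Lipschitz losses and any $\delta>0$. At the usual rate $r\asymp m^{-1/2}$, this factor is $\sqrt c\,\log^{3/2+\delta}m$.

Thus, for arbitrary hypothesis sets, a sublinear dependence on $c$ has come with a worse dependence on $m$. The logarithms arise from an entropy integral and a Sauer-type lemma, two tools that are often loose. To our knowledge, it was not known whether any dependence on $m$ is needed.

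**Our contributions.** We show that it is needed and determine it. The factors in the last column below are both upper and lower bounds, up to powers of $\log\log m$.

| Loss | Previous factor | This paper |
|---|---|---|
| $\ell_\infty$-Lipschitz | $\min\{c,\sqrt c\log^{3/2+\delta}m\}$ | $\min\{c,\sqrt{c\log c}\,\log m\}$ |
| Multi-class margin | $\min\{c,\sqrt c\log^{3/2+\delta}m\}$ | $\min\{c,\sqrt{c\log c\,\log m}\}$ |
| $\ell_p$-Lipschitz, fixed $2<p<\infty$ | $\min\{c,c^{\frac12+\frac1p}\log^{3/2+\delta}m\}$ | $\min\{c,c^{\frac12+\frac1p}\log^{1-\frac2p}m\}$ |

Section 3 treats losses that are Lipschitz for an $\ell_p$ norm and describes the construction behind our lower bounds. Section 4 treats multi-class classification and derives a new margin bound. Section 5 covers general norms and scores of unequal complexity.

## 2. Preliminaries

**Notation.** Throughout, $m\ge16$, $2\le c\le\sqrt m$ and $L=\log\log m$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the letter $C$ involve universal constants only. For a sample $S=(z_1,\dots,z_m)$, let $\|g\|_{S,q}=(\frac1m\sum_i|g(z_i)|^q)^{1/q}$.

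**Complexities.** For a set $G$ of real-valued functions and independent uniform signs $\sigma_i$, define
$$
\widehat{\mathfrak R}_S(G)=\frac1m\,\mathbb E\sup_{g\in G}\sum_{i=1}^m\sigma_ig(z_i),\qquad \overline{\mathfrak R}_m(G)=\sup_S\widehat{\mathfrak R}_S(G).
$$
Samples may contain repeated points. A hypothesis set $H$ consists of functions $h\colon X\to\mathbb R^c$, and its components are $H_k=\{h_k:h\in H\}$. We write $r(H)=\max_k\overline{\mathfrak R}_m(H_k)$. For a loss $\Phi\colon\mathbb R^c\times Y\to\mathbb R$, let $\Phi\circ H=\{(x,y)\mapsto\Phi(h(x),y):h\in H\}$. Lipschitz conditions refer to the first argument of $\Phi$.

## 3. Theoretical Analysis of Lipschitz Losses

We first define the quantity of interest, then state its value and explain where the dependence on $m$ comes from.

### 3.1. Contraction Factor

**Definition 3.1 (Contraction factor).** For $p\in[1,\infty]$, let $\kappa_p(c,m)$ be the smallest $\kappa$ such that
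$$
\overline{\mathfrak R}_m(\Phi\circ H)\le\kappa\,r(H)
$$
for all spaces $X,Y$, all hypothesis sets $H$ with $c$ components, and all losses $\Phi$ that are 1-Lipschitz for $\ell_p$.

### 3.2. Upper and Lower Bounds

**Theorem 3.2 (Contraction factor for $\ell_p$ norms).** If $1\le p\le2$, then $\kappa_p(c,m)\asymp c^{\frac12+\frac1p}$. If $2<p\le\infty$, let $\bar p=\min\{p,\log_2(2c)\}$ and
$$
\Gamma_p=c^{\frac12+\frac1p}\,\min\big\{\sqrt c,\ \sqrt{\bar p}\,\log m\big\}^{1-\frac2p}.
$$
Then
$$
L^{-3/2}\,\Gamma_p\ \lesssim\ \kappa_p(c,m)\ \lesssim\ L\,\Gamma_p .
$$

Appendix C contains the proof for $p>2$. The case $p\le2$ is elementary given Maurer's inequality and is part of Theorem 5.2.

For $p=\infty$, the upper bound replaces a factor $\log^{1/2+\delta}m$ in the inequality of Foster & Rakhlin (2019) by $L\sqrt{\log c}$. For $c=\lfloor\sqrt m\rfloor$, the lower bound is of order $\sqrt c\,(\log m/L)^{3/2}$. Their inequality is therefore false with any exponent below $3/2$.

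### 3.3. Source of the Logarithms

An entropy integral adds the complexities of a hypothesis set at all scales. It is wasteful for a single component if no sample can expose many scales at once.

We build components with about $\log m/L$ scales. At each scale, a function may vary only on a small random region, and this region is determined by all the choices made at coarser scales. A sample can concentrate on the region of one scale. However, this region is available only to functions with particular coarser choices, so the coarser scales then contribute almost nothing. The finer regions remain unpredictable.

Each component thus has the complexity of one scale. The regions of the different components tile the input space, so the loss has the sum of the complexities of all scales.

## 4. Multi-Class Classification

Let $Y=[c]$, and let $\rho_h(x,y)=h_y(x)-\max_{k\ne y}h_k(x)$ be the margin of $h$. Let $\kappa_{\rm mar}(c,m)$ be the smallest $\kappa$ such that $\overline{\mathfrak R}_m(\{\rho_h:h\in H\})\le\kappa\,r(H)$ for every $H$.

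**Theorem 4.1 (Contraction factor for the margin).** Let $\Gamma_{\rm mar}=\min\{c,\sqrt{c\log c\,\log m}\}$. Then
$$
L^{-1}\,\Gamma_{\rm mar}\ \lesssim\ \kappa_{\rm mar}(c,m)\ \lesssim\ L^{3/2}\,\Gamma_{\rm mar}.
$$
Moreover, $\kappa_{\rm mar}(c,m)\asymp c$ whenever $c\le(\log m)/L$.

See Appendix D for the proof. The margin costs less than a general loss because, as the precision increases, an approximate maximizer of the scores needs to be replaced only a few times.

**Margin bound.** Apply the Rademacher bound of Mohri et al. (2018, Theorem 3.3) to the ramp loss, which is a $1/\rho$-Lipschitz function of the margin. Theorem 4.1 then gives the following guarantee for any hypothesis set.

**Corollary 4.2.** Fix $\rho,\delta>0$. With probability at least $1-\delta$ over an i.i.d. sample of size $m$, every $h\in H$ satisfies
$$
\mathbb P[\rho_h(x,y)\le0]\le\frac1m\sum_{i=1}^m1_{\rho_h(x_i,y_i)\le\rho}+\frac{CL^{3/2}\sqrt{c\log c\,\log m}}{\rho}\,r(H)+\sqrt{\frac{\log(1/\delta)}{2m}}.
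$$

## 5. Extension to General Norms and Unequal Complexities

Let $\|\cdot\|$ be a monotone norm on $\mathbb R^c$, meaning that $\|u\|\le\|v\|$ whenever $|u_k|\le|v_k|$ for all $k$. We give each component its own scale $\rho_k$.

**Definition 5.1 (Scale-allocated complexity).** For $\mathbf r\in(0,\infty)^c$, let
$$
\mathsf A(\mathbf r)=\min_{\boldsymbol\rho>0,\ \|\boldsymbol\rho\|\le1}\Big(\sum_{k=1}^c\frac{r_k^2}{\rho_k^2}\Big)^{1/2}.
$$

For the $\ell_p$ norm, Hölder's inequality gives $\mathsf A(\mathbf r)=\|\mathbf r\|_\nu$, where $\frac1\nu=\frac12+\frac1p$. For $p=1$, the minimizer is $\rho_k\propto r_k^{2/3}$. This allocation is used by Bartlett et al. (2017) across layers and by Cortes et al. (2025) across classes.

**Theorem 5.2 (General norms).** Let $\mathsf K(\mathbf r)$ be the supremum of $\overline{\mathfrak R}_m(\Phi\circ H)$ over all $\Phi$ that are 1-Lipschitz for $\|\cdot\|$ and all $H$ with $\overline{\mathfrak R}_m(H_k)\le r_k$ for every $k$. Then
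$$
(\log c)^{-3/2}\,\mathsf A(\mathbf r)\ \lesssim\ \mathsf K(\mathbf r)\ \lesssim\ L\sqrt{\log c}\,(\log m)\,\mathsf A(\mathbf r).
$$
For $\ell_p$ with $p\le2$, we have $\mathsf K(\mathbf r)\le\sqrt2\,\mathsf A(\mathbf r)$. For any $\ell_p$ and equal $r_k$, we have $\mathsf K(\mathbf r)\gtrsim\mathsf A(\mathbf r)$.

We prove this in Appendix E.

## 6. Discussion

**Uniform convergence.** Our lower bounds hold in expectation over i.i.d. samples. In the construction for Theorem 3.2, attach an independent uniform sign to each label and multiply the loss by it. The expected largest generalization gap then equals the expected Rademacher complexity, so the logarithms occur in the gap itself.

**Scope.** The lower bounds use specially built hypothesis sets. They limit inequalities valid for all hypothesis sets, and do not exclude better ones for particular models. They are not lower bounds on the minimax risk or on the zero-one error.

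**Remaining gaps.** Theorems 3.2 and 4.1 leave powers of $\log\log m$ undetermined. Theorem 5.2 is in general tight only up to logarithmic factors.

## 7. Conclusion

We determined, up to powers of $\log\log m$, the cost of passing from one output to $c$ outputs, for $\ell_p$-Lipschitz losses and for the multi-class margin. For arbitrary hypothesis sets, a sublinear dependence on the number of classes requires a factor that grows with the sample size.

## A. Related Work

**Aggregations of function classes.** Reeve & Kabán (2020) give a local version of the $\ell_\infty$ contraction inequality, with similar logarithmic factors. Attias & Kontorovich (2024) bound the fat-shattering dimension of aggregations, and Aiyer et al. (2026) study their uniform convergence at a fixed scale. Eisenstat & Angluin (2007) show that $c$-fold unions can multiply the VC dimension by $c\log c$. The same single-scale effect accounts for the factor $\sqrt{\log c}$ in our lower bounds.

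**Techniques.** Step 1 of Lemma B.2 adapts the counting and splitting arguments of Alon et al. (1997), Mendelson & Vershynin (2003) and Rudelson & Vershynin (2006). Covering each component in an empirical $q$-norm follows Guermeur (2017) and Musayeva et al. (2019). The count of exceptional histories in Lemma C.1 is the usual argument that a random set system is a good sampler (see Zuckerman, 1997).

## B. Auxiliary Results

We use the following standard facts.

**(T1) Contraction.** Applying a 1-Lipschitz real map, possibly a different one at each sample point, does not increase $\widehat{\mathfrak R}_S$ (Mohri et al., 2018, Lemma 5.7). If $\Phi$ is 1-Lipschitz for $\ell_2$, then $\widehat{\mathfrak R}_S(\Phi\circ H)\le\sqrt2\sum_k\widehat{\mathfrak R}_S(H_k)$ (Maurer, 2016).

**(T2) Concentration.** If $\|g\|_{S,2}\le a$ on $G$, then $Z=m^{-1/2}\sup_g\sum_i\sigma_ig(z_i)$ satisfies $\mathbb P[Z>\mathbb EZ+u]\le e^{-u^2/(8a^2)}$ (Boucheron et al., 2013, Theorem 6.10). Hence the complexity of a union of $N$ such sets exceeds the largest of their complexities by at most $Ca\sqrt{(\log N)/m}$. This applies in particular to $N$ singletons.

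**(T3) VC classes.** Indicators of a class of VC dimension $d$ satisfy $\overline{\mathfrak R}_m\lesssim\sqrt{d/m}$ (Boucheron et al., 2013, Chapter 13).

**(T4) Chernoff bounds.** A sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. If its mean is at least $\mu$, it falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

**(T5) Chaining** (Talagrand, 2014, Chapter 2). A *chain* on a finite set is a sequence of partitions $\mathcal A_n$, each refining the previous one, with $|\mathcal A_0|=1$. Let $A_n(g)$ be the cell containing $g$. If $\log|\mathcal A_n|\le2^{n+1}$ and $N=\lceil\log_2m\rceil$, then, with diameters in $\|\cdot\|_{S,2}$,
$$
\sqrt m\,\widehat{\mathfrak R}_S(G)\lesssim\max_g\sum_{n=0}^N2^{n/2}\operatorname{diam}A_n(g).
$$
This is generic chaining up to level $N$, with Cauchy–Schwarz for the remainder. Conversely, by the majorizing measure theorem, a finite centered Gaussian process $(\xi_g)$ has a chain with $\log|\mathcal A_n|\le2^n$ and $\max_g\sum_n2^{n/2}\operatorname{diam}A_n(g)\lesssim\mathbb E\max_g\xi_g$, for its canonical metric.

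In all upper bounds, we fix $S$ and assume that the hypothesis set is finite. This loses nothing, since there are finitely many sign vectors. We write $T(G)=\sqrt m\,\overline{\mathfrak R}_m(G)$ and $\lambda_q=\sqrt q\log(2q)$.

**Lemma B.1.** For any $n\le m$ points, $\mathbb E\sup_{g\in G}\sum_{i\le n}\sigma_ig(z_i)\le2T(G)\sqrt n$. For independent standard Gaussians $\xi_i$, we have $\mathbb E\sup_{g\in G}\sum_{i\le m}\xi_ig(z_i)\lesssim T(G)\sqrt m$.

*Proof.* Repeat each point $k=\lfloor m/n\rfloor\ge m/(2n)$ times and pad the sample to size $m$. A sum of $k$ signs is symmetric and has mean absolute value at least $\sqrt{k/2}$. Move the expectation over these absolute values, and over the padding signs, inside the supremum. Jensen's inequality gives
$$
T(G)\sqrt m\ge\sqrt{k/2}\ \mathbb E\sup_g\sum_{i\le n}\sigma_ig(z_i),
$$
which proves the first claim. For the second, write $\xi_i=\sigma_i\int_0^\infty1_{|\xi_i|>u}\,du$. The first claim and Jensen's inequality give the bound $2T(G)\int_0^\infty\sqrt{m\,\mathbb P[|\xi_1|>u]}\,du$. ∎

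**Lemma B.2.** Let $G$ be finite, $q\ge2$ and $\epsilon>0$. Then $G$ has a partition $\mathcal A$ into cells of $\|\cdot\|_{S,q}$-diameter at most $\epsilon$, with $\log|\mathcal A|\lesssim\lambda_q^2T(G)^2/\epsilon^2$.

*Proof.* **Step 1.** Let $0<\pi\le1/4$. Let $F$ be a finite set of $[-1,1]$-valued functions, any two of which differ by more than $1/3$ on at least a fraction $\pi$ of $S$. Put $u=\lceil\log_2\log_2(32/\pi)\rceil$ and $\gamma=1/(6u+6)$. We claim that
$$
\log|F|\lesssim T(F)^2u^2\log(1/\pi).\tag{1}
$$

Assume $|F|\ge2$ and write $f_i=f(z_i)$. By (T4), there is a multiset $I$ of $n=\lceil16\log|F|/\pi\rceil$ indices on which every pair differs by more than $1/3$ with frequency at least $\pi/2$.

Let $F'\subseteq F$ have at least two elements, and draw $f$ uniformly from $F'$. Say that $(i,a)\in I\times\gamma\mathbb Z$ *splits* $F'$ if $P_-=\mathbb P[f_i\le a]$ and $P_+=\mathbb P[f_i\ge a+\gamma]$ are positive and $\sqrt{P_-}+\sqrt{P_+}\ge1$.

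Some pair splits $F'$. Otherwise, $P_+\le(1-P_-)^2$ and $P_-\le(1-P_+)^2$ for all $(i,a)$, so that
$$
\mathbb P[f_i>a+\gamma]\le\mathbb P[f_i>a]^2,\qquad\mathbb P[f_i<a]\le\mathbb P[f_i<a+\gamma]^2 .
$$
Iterate these inequalities $u$ times from a grid interval containing a median of $f_i$. Then $f_i$ lies in an interval of length $(2u+1)\gamma<1/3$, except with probability $2\cdot2^{-2^u}\le\pi/16$. Two independent draws thus differ at $i$ by more than $1/3$ with probability at most $\pi/8$. But they are distinct with probability at least $1/2$, so this probability averages at least $\pi/4$ over $I$, a contradiction.

A *configuration* is a set $U$ of distinct indices of $I$ with levels $a_i\in\gamma\mathbb Z$ for $i\in U$. It is *shattered* by $F'$ if every pattern of the alternatives $f_i\le a_i$ and $f_i\ge a_i+\gamma$ occurs in $F'$. Let $\nu(F')$ count the shattered configurations, including the empty one.

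Let $(i,a)$ split $F'$, with corresponding subsets $F_-$ and $F_+$. A configuration shattered by both cannot contain $i$. Adding $(i,a)$ to it gives a configuration shattered by $F'$ and by neither subset. Hence $\nu(F')\ge\nu(F_-)+\nu(F_+)$, and induction gives $\nu(F)\ge\sqrt{|F|}$.

By Lemma B.1, a shattered configuration has $|U|\gamma/2\le2T(F)\sqrt{|U|}$, that is, $|U|\le v:=16T(F)^2/\gamma^2$. Put $z=(\log|F|)/v$. If $z\le1$, then (1) holds. Otherwise $v\le n\le17zv/\pi$. Since each index admits at most $3/\gamma$ levels,
$$
\sqrt{|F|}\le\sum_{k\le v}\binom nk\Big(\frac3\gamma\Big)^k\le\Big(\frac{3en}{\gamma v}\Big)^v .
$$
Thus $z\le2\log(51ez/(\gamma\pi))$, so $z\lesssim\log(1/\pi)$. This proves (1).

**Step 2.** For $j\ge0$, let $s_j=2^{j-1}\epsilon$ and $\pi_j=2^{-(j+1)(q+1)}/4$. By (T1), the sets $\sin(G/s_j)$ and $\cos(G/s_j)$ have $T\le T(G)/s_j$. In each, take a maximal subset that is separated as in Step 1 with $\pi=\pi_j$. It induces a partition of $G$ in which the images of two members of a cell differ by more than $2/3$ on at most a fraction $2\pi_j$ of $S$. Let $\mathcal A$ be the common refinement of all these partitions. By (1),
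$$
\log|\mathcal A|\lesssim\sum_{j\ge0}\frac{T(G)^2}{4^j\epsilon^2}\,q(j+1)\log^2\big(2q(j+1)\big)\lesssim\frac{\lambda_q^2T(G)^2}{\epsilon^2}.
$$

If $s_j<|g-g'|\le2s_j$ at a point, the sines or the cosines differ there by at least $\sqrt2\sin(1/2)>2/3$. For $g,g'$ in one cell, this occurs on at most a fraction $4\pi_j$ of $S$. Therefore
$$
\|g-g'\|_{S,q}^q\le(\epsilon/2)^q+\sum_j4\pi_j(2^j\epsilon)^q=2(\epsilon/2)^q\le\epsilon^q.\qquad∎
$$

**Corollary B.3.** Let $\overline{\mathfrak R}_m(H_k)\le r_k$ and $q\ge2$. Then $H$ has a chain with $\log|\mathcal A_n|\le2^n$ such that, in every cell of $\mathcal A_n$, every component has $\|\cdot\|_{S,q}$-diameter at most $C\lambda_q\sqrt m\,\|\mathbf r\|_2\,2^{-n/2}$.

*Proof.* Apply Lemma B.2 to each component at this diameter. For $C$ large enough, the product partition has logarithmic size at most $2^{n-1}$, and so is trivial for $n=0$. Take successive common refinements. ∎

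**Lemma B.4.** (a) For all positive integers $s,b$, there are an integer $K\in[bs/6,bs]$ and a map $\mathrm{Enc}\colon\{\pm1\}^K\to(\{\pm1\}^b)^s$ with two properties. Encodings of distinct messages differ in at least $s/4$ of the $s$ positions. Each position of the encoding of a uniform message is uniform.

(b) Draw $m$ i.i.d. points, and let $\zeta$ be the sum of the signs $\sigma_i$ of those falling in a set of probability $\theta\ge1/m$. Then $\mathbb E|\zeta|\ge\frac12\sqrt{m\theta}$.

*Proof.* (a) The Gilbert–Varshamov bound gives a binary linear code of length $s$, distance at least $s/4$ and dimension at least $s/6$. Replace any identically zero coordinate by a copy of a nonzero one, and use $b$ codewords in parallel.

(b) We have $\mathbb E\zeta^2=m\theta$ and $\mathbb E\zeta^4\le4(m\theta)^2$. By Hölder's inequality, $\mathbb E|\zeta|\ge(\mathbb E\zeta^2)^{3/2}(\mathbb E\zeta^4)^{-1/2}$. ∎

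## C. Lipschitz Losses: Proofs

### C.1. Proof of the Upper Bound of Theorem 3.2

Let $\mathsf d_p(h,h')=(\frac1m\sum_i\|h(x_i)-h'(x_i)\|_p^2)^{1/2}$. For a loss that is 1-Lipschitz for $\ell_p$, this dominates the $\|\cdot\|_{S,2}$-distance between the losses of $h$ and $h'$. For $q\ge2$, we have $\mathsf d_q(h,h')^q\le\sum_k\|h_k-h_k'\|_{S,q}^q$. With $N=\lceil\log_2m\rceil$, the chain of Corollary B.3 therefore satisfies
$$
\sum_{n\le N}2^{n/2}\operatorname{diam}_{\mathsf d_q}A_n(h)\lesssim c^{1/q}\lambda_q\sqrt m\,\|\mathbf r\|_2\log m.\tag{2}
$$
Taking $q=\log_2(2c)$ and applying (T5), we obtain, for every loss that is 1-Lipschitz for $\ell_\infty$,
$$
\overline{\mathfrak R}_m(\Phi\circ H)\lesssim L\sqrt{\log c}\,(\log m)\,\|\mathbf r\|_2.\tag{3}
$$

Now let $p>2$ and $r=r(H)$. By (T1), $\kappa_p\le\sqrt2\,c$, which handles the first term of the minimum in $\Gamma_p$. Since $\kappa_p\le\kappa_{\bar p}$ and $\Gamma_{\bar p}\le2\Gamma_p$, we may assume $p=\bar p$.

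The Gaussian process $m^{-1/2}\sum_{i,k}\xi_{ik}h_k(x_i)$ has canonical metric $\mathsf d_2$. By Lemma B.1, its expected maximum is at most $Cc\sqrt m\,r$. By (T5), some chain satisfies
$$
\max_h\sum_n2^{n/2}\operatorname{diam}_{\mathsf d_2}A_n(h)\lesssim c\sqrt m\,r.\tag{4}
$$

Let $q=p+2L\ge4$ and $\theta=(1-\frac2p)/(1-\frac2q)$. Hölder's inequality gives $\mathsf d_p\le\mathsf d_2^{1-\theta}\mathsf d_q^\theta$. The common refinement of the two chains satisfies both (2) and (4). Apply (T5) to it, with Hölder's inequality in the sum over $n$:
$$
\kappa_p\lesssim c^{1-\theta}\big(c^{\frac12+\frac1q}\lambda_q\log m\big)^\theta=c^{\frac12+\frac1p}(\lambda_q\log m)^\theta .
$$
Here $\theta\le1-\frac2p+\frac4q$ and $(\lambda_q\log m)^{4/q}\lesssim1$. Since $p\le\log_2(2c)$, we also have $\lambda_q\lesssim L\sqrt p$. This gives the second term of the minimum. ∎

### C.2. A Random Construction

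Both $\kappa_p$ and $\kappa_{\rm mar}$ are at least 1. In the lower bounds we may therefore assume that $m$ exceeds a large universal constant.

**Parameters.** Let $s,b,J$ be positive integers with $J\le J_0:=\lfloor\log m/(100L)\rfloor$, and let $M=2^b$. We use two layouts:

- the *stacked* layout, with $t=bJ^2$;
- the *disjoint* layout, with $t=bJ$ and $s=1$.

Assume that $c':=sMt\le\sqrt m$. For $j\in[J]$, set
$$
\Lambda=\lceil\log^6m\rceil,\qquad\epsilon_j=\Lambda^{-j},\qquad d_j=\Lambda^{2j}.
$$
Then $b,J\le\log m$, $t\le\log^3m$, $d_1\ge\log^{12}m$ and $Jbc'd_J\le m^{0.7}$.

**Blocks.** Let $X_1,\dots,X_J$ be sets of $Mtd_J$ points, all equal in the stacked layout and pairwise disjoint in the disjoint layout. Let $X$ be their union. Split $X_j$ into $Mtd_j$ equal parts, the *blocks of level $j$*. For a set $B$ of blocks, $|B|$ is the number of blocks and $1_B$ is the indicator of their union.

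**Histories.** Let $\Omega_j$ be the set of tuples $(B_1,\dots,B_{j-1})$ in which $B_i$ is a set of at most $2td_i$ blocks of level $i$. Then
$$
\log|\Omega_j|\le\sum_{i<j}2td_i\log m\le4d_j/\log^8m.\tag{5}
$$
For every $j$ and every history $\omega\in\Omega_j$, give each block of level $j$ a uniform color in $[t]$, all independently. Let $D_k(\omega)$ be the set of blocks of color $k$.

**Components.** Call $(B_1,\dots,B_J)$ *balanced* if $|B_j|\le2td_j$ and $|B_j\cap D_k(B_{<j})|\le4d_j$ for all $j$ and $k$, where $B_{<j}=(B_1,\dots,B_{j-1})$. Let $G_k$ be the set of functions
$$
\sum_{j=1}^J\epsilon_j\,1_{B_j\cap D_k(B_{<j})}\tag{6}
$$
obtained from balanced sequences.

**Lemma C.1.** With probability at least $1/2$ over the colors, $T(G_k)\lesssim1$ for every $k\in[t]$.

*Proof.* Fix $k$ and a sample of $m$ inputs, with empirical distribution $Q$. Let $q_j=\max\{Q(X_j),1/J\}$. A block $\beta$ of level $j$ is *heavy* if $Q(\beta)>J^2/d_j$, and *light* otherwise. A history $\omega\in\Omega_j$ is *exceptional* if the light blocks of $D_k(\omega)$ have total mass greater than $2q_j/t$.

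Apply (T4) to the light masses multiplied by $d_j/J^2$, with $\mu=q_jd_j/(J^2t)\ge d_j/\log^6m$. Each history is exceptional with probability at most $\eta_j=\exp(-d_j/(3\log^6m))$, independently of the others. By (5), $|\Omega_j|\eta_j\le1/e$. So $\Omega_j$ contains $m^2$ or more exceptional histories with probability at most $e^{-m^2}$. There are at most $m^m$ samples. Also, by (T4), $|D_k(\omega)|>2Md_j$ has probability at most $e^{-Md_j/3}$.

By union bounds, the following hold together with probability at least $1/2$:

1. For every sample and every $k$, at most $m^3$ histories are exceptional.
2. We have $|D_k(\omega)|\le2Md_j$ for all $j$, $k$ and $\omega\in\Omega_j$.

Assume both, and again fix the sample and $k$. For a function (6), let $j^*$ be the last level whose history $B_{<j^*}$ is exceptional, or $0$ if there is none. Split the function into four parts, any of which may be zero. We bound $\sqrt m\,\widehat{\mathfrak R}_S$ for the set of possible values of each part.

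*Levels before $j^*$.* Their sum is determined by an exceptional history and is at most $2\epsilon_1$. By (T2), the bound is $C\epsilon_1\sqrt{\log m}\lesssim1$.

*Level $j^*$.* This term lies in $\bigcup_j\{\epsilon_j1_B:|B|\le4d_j\}$, where $B$ consists of blocks of level $j$. By (T3), each set in the union contributes at most $C\epsilon_j\sqrt{d_j}=C$. By (T2), taking the union adds at most $C\epsilon_1\sqrt{\log J}\lesssim1$.

*Heavy blocks after $j^*$.* Level $j$ has at most $d_j/J^2$ heavy blocks. They contribute at most $\epsilon_j\sum_{\beta\text{ heavy}}\sqrt{Q(\beta)}\le1/J$. The sum over levels is at most 1.

*Light blocks after $j^*$.* At level $j$, this term is $\epsilon_j1_B$, where $Q(B)\le2q_j/t$ and $B$ consists of at most $4d_j$ blocks of some $D_k(\omega)$. There are at most $|\Omega_j|(eM/2)^{4d_j}\le e^{Cbd_j}$ such sets. By (T2), the contribution is at most $C\sqrt{bq_j/t}$. In the stacked layout, $q_j=1$ and $t=bJ^2$. In the disjoint layout, $\sum_jq_j\le2$ and $t=bJ$. In both cases $\sum_j\sqrt{bq_j/t}\le\sqrt2$.

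Adding the four bounds proves the lemma. ∎

**The hypothesis set.** Take $K$ and $\mathrm{Enc}$ from Lemma B.4. When $s=1$, take $K=b$ and the identity map. A *target* $w$ assigns a message $w_j(\beta)\in\{\pm1\}^K$ to every block $\beta$ of every level $j$. For $a\in[s]$ and $v\in\{\pm1\}^b$, let
$$
B_j^{a,v}=\{\beta:\mathrm{Enc}(w_j(\beta))_a=v\}.
$$
Call $w$ balanced if all the sequences $(B_j^{a,v})_j$ are balanced. In that case, let $h^w_{a,v,k}\in G_k$ be the function (6) of the sequence $(B_j^{a,v})_j$. The set $H=\{h^w:w\text{ balanced}\}$ has $c'$ components.

For each $j$, $x\in X_j$ and $a$, exactly one pair $(v,k)$ has a nonzero $j$-th term at $x$. Its symbol is $v=\mathrm{Enc}(w_j(\beta_j(x)))_a$, where $\beta_j(x)$ is the block of level $j$ containing $x$.

**A random target.** Draw $m$ pairs $(x_i,y_i)$ uniformly from $X\times[K]$, together with signs $\sigma_i$. Let $\zeta_j(\beta,y)$ be the sum of the $\sigma_i$ with $x_i\in\beta$ and $y_i=y$. Let $w_j(\beta)_y$ be its sign, with ties broken by independent fair coins.

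For each fixed $j$, these signs are independent and uniform. Thus $|B_j^{a,v}|$ is binomial with mean $td_j$. Given a target for which all these sizes are at most $2td_j$, each $|B_j^{a,v}\cap D_k(B_{<j}^{a,v})|$ is binomial over the colors, with mean at most $2d_j$. By (T4), the target is unbalanced with probability at most $2c'Je^{-d_1/3}\le1/(4m)$.

By Markov's inequality and Lemma C.1, we can fix the colors so that
$$
r(H)\lesssim m^{-1/2}\qquad\text{and}\qquad\mathbb P[w\text{ is unbalanced}]\le1/m.\tag{7}
$$

### C.3. Proof of the Lower Bound of Theorem 3.2

Use the stacked layout with $Y=[K]$, and set
$$
\Phi(h^w(x),y)=\frac{s^{1/p}}{32}\sum_{j=1}^J\epsilon_j\,w_j(\beta_j(x))_y.\tag{8}
$$

We check that this is well defined and Lipschitz. Consider $u=h^w(x)$ and $u'=h^{w'}(x')$. If their messages agree at all levels, the right-hand sides of (8) are equal. Otherwise, let $j$ be the first level at which the messages differ. The right-hand sides then differ by at most $s^{1/p}\epsilon_j/8$.

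The two encodings at level $j$ differ in at least $s/4$ positions. For each such position, some coordinate has $j$-th digit 1 in $u$ and 0 in $u'$, in base $\Lambda$. All digits are 0 or 1, so that coordinate differs by at least $\epsilon_j/2$. Hence $\|u-u'\|_p\ge s^{1/p}\epsilon_j/8$. So (8) defines a 1-Lipschitz function for each $y$, which McShane's theorem extends to $\mathbb R^{c'}$.

To bound the expected complexity from below, choose $h^w$ for the random target when it is balanced, and any hypothesis otherwise. The right-hand side of (8) is at most $s^{1/p}$ in absolute value. Level $j$ has $KMtd_j\le m$ equally likely pairs $(\beta,y)$. By (7) and Lemma B.4(b),
$$
\mathbb E\,\widehat{\mathfrak R}_S(\Phi\circ H)\ge\frac{s^{1/p}}{32m}\sum_{j,\beta,y}\epsilon_j\,\mathbb E|\zeta_j(\beta,y)|-\frac{2s^{1/p}}m\ge\frac{s^{1/p}J}{64}\sqrt{\frac{KMt}m}-\frac{2s^{1/p}}m.
$$
Since $KMt\ge bc'/6$, we obtain $\kappa_p(c',m)\gtrsim s^{1/p}J\sqrt{bc'}$.

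It remains to choose the parameters. Let $J=\min\{J_0,\lfloor\sqrt{c/2}\rfloor\}$. Let $b$ be the largest integer with $b\le p$ and $2^bbJ^2\le c$, and let $s=\lfloor c/(2^bbJ^2)\rfloor$. Then $c/2\le c'\le c$. Padding with zero components and using $2^{b/p}\le2$, we get
$$
\kappa_p(c,m)\gtrsim c^{\frac12+\frac1p}\big(J\sqrt b\big)^{1-\frac2p}.
$$
If $J<J_0$, then $J\gtrsim\sqrt c$. Otherwise, the maximality of $b$ gives either $b+1>p$ or $2^{b+1}(b+1)J^2>c$. In both cases $\bar p\lesssim bL$, so $J\sqrt b\gtrsim L^{-3/2}\sqrt{\bar p}\log m$. ∎

## D. Multi-Class Classification: Proofs

### D.1. Proof of the Upper Bound of Theorem 4.1

By (T1), $\kappa_{\rm mar}\lesssim c$, so we may assume $c\ge\log m$. Let $r=r(H)$ and $T=r\sqrt m$. Grouping the sample by label and applying Lemma B.1 bounds the complexity of $(x,y)\mapsto h_y(x)$ by $2\sqrt c\,r$. It remains to treat $f(i)=\max_{k\ne y_i}h_k(x_i)$.

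**Approximations.** Let $q=2+2\log_2c$ and $N=\lceil\log_4\sqrt m\rceil\le\log m$. Keep every fourth partition in Corollary B.3. This gives a chain with $\log|\mathcal A_n|\le16^n$ and component diameters at most $\epsilon_n:=C\lambda_q\sqrt c\,T4^{-n}$.

Fix a representative of each cell, and let $h^n$ represent $A_n(h)$. Put $e_n(i)=\|h(x_i)-h^n(x_i)\|_\infty$. Call level $n$ *bad* for $i$ if $e_n(i)>2\epsilon_n$, and *good* otherwise. Since $\frac1m\sum_ie_n(i)^q\le c\,\epsilon_n^q$,
$$
\frac1m\sum_{i:\ n\text{ bad}}1\le\frac1c,\qquad\frac1m\sum_{i:\ n\text{ bad}}e_n(i)^2\le\frac{\epsilon_n^2}c.\tag{9}
$$

**Candidates.** Let $C_n(i)$ be the set of $k\ne y_i$ with $h^n_k(x_i)\ge\max_{k'\ne y_i}h^n_{k'}(x_i)-8\epsilon_n$. Call $f(i)-h_k(x_i)$ the *gap* of $k$. Every candidate has gap at most $8\epsilon_n+2e_n(i)$. At a good level, $C_n(i)$ contains every $k\ne y_i$ with gap at most $4\epsilon_n$, and only classes with gap at most $12\epsilon_n$. Hence the candidate sets decrease along the good levels of $i$.

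**Leaders.** Fix an ordering $\tau$ of the classes, and let $I$ be its first $\lceil c/\log^4m\rceil$ elements. Define an auxiliary score $h_0(x,y)=\max_{k\in I\setminus\{y\}}h_k(x)$, equal to 0 if this set is empty. By (3), or by (T1) if $|I|=1$, we have $T(\{h_0:h\in H\})\lesssim\sqrt c\,T$.

The *leader* $k_n(i)$ is 0 if $C_n(i)$ meets $I$, and otherwise is the first element of $C_n(i)$. Let $f_n(i)$ be the score of the leader under $h$. Then
$$
0\le f(i)-f_n(i)\le8\epsilon_n+2e_n(i).\tag{10}
$$
For any fixed choice of $k(i)\in\{0,\dots,c\}$ on an index set $E$, Lemma B.1 and Cauchy–Schwarz give
$$
\mathbb E\sup_h\sum_{i\in E}\sigma_ih_{k(i)}(i)\lesssim T\sqrt{c|E|},\tag{11}
$$
where $h_k(i)$ is the value of $h_k$ at the $i$-th example.

Write $f=f_0+\sum_{n=1}^N(f_n-f_{n-1})+(f-f_N)$. The leaders at level 0 do not depend on $h$, so $f_0$ has complexity at most $C\sqrt c\,r$ by (11). By (9) and (10), $\|f-f_N\|_{S,2}\lesssim\epsilon_N\lesssim\lambda_q\sqrt c\,r$.

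**Increments.** On a cell $A\in\mathcal A_n$, the leaders $k_n$ and $k_{n-1}$ are fixed. Let $\delta_{n,A}$ be $1/c$ plus the fraction of indices at which they differ, and let
$$
Z_{n,A}=m^{-1/2}\sup_{h\in A}\sum_i\sigma_i(f_n-f_{n-1})(i).
$$
By (11), $\mathbb EZ_{n,A}\lesssim T\sqrt{c\,\delta_{n,A}}$. By (9) and (10), $\|f_n-f_{n-1}\|_{S,2}\lesssim\epsilon_n\sqrt{\delta_{n,A}}$ on $A$. Hence (T2) gives, for $u\ge2$,
$$
\mathbb P\big[Z_{n,A}>Cu\lambda_qT\sqrt{c\,\delta_{n,A}}\big]\le\exp(-u^216^n).
$$
By a union bound, $W=\max_{n,A}(Z_{n,A})_+/\sqrt{\delta_{n,A}}$ satisfies $\mathbb E_\sigma W^2\lesssim\lambda_q^2cT^2$ for every $\tau$. With $\Delta(h)=\sum_{n=1}^N\delta_{n,A_n(h)}$, every $h$ satisfies
$$
m^{-1/2}\sum_i\sigma_i(f_N-f_0)(i)\le W\sqrt{N\Delta(h)}.\tag{12}
$$

**Averaging over the ordering.** Now let $\tau$ be uniform, and fix $h$ and $i$. The candidate sets do not depend on $\tau$. Suppose that levels $n-1$ and $n$ are good. The leader changes only if $C_n(i)$ misses $I$ and also misses the first element of $C_{n-1}(i)$. This has probability at most
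$$
\min\Big\{\exp\Big(-\frac{|C_n(i)|}{\log^4m}\Big),\ \log\frac{|C_{n-1}(i)|}{|C_n(i)|}\Big\}.
$$
Levels with $|C_n(i)|\ge\log^5m$ contribute at most $1/m$ each. The first good level with a smaller candidate set contributes at most 1. The later ones contribute at most $5L$ in total, by telescoping. By (9), pairs of levels that include a bad one contribute at most $2N/c$ on average over $i$. Since $N\le c$, we conclude that $\mathbb E_\tau\Delta(h)\lesssim L$ for every $h$.

Average (12) over $\tau$, with $h$ and $\sigma$ fixed. By Cauchy–Schwarz, the result is at most $C\sqrt{NL\,\mathbb E_\tau W^2}$, which does not depend on $h$. The function $f$ does not depend on $\tau$, so we may average its decomposition before taking the supremum over $h$. Its complexity is therefore at most
$$
C\lambda_q\sqrt{cNL}\;r\lesssim L^{3/2}\sqrt{c\log c\,\log m}\;r.\qquad∎
$$

### D.2. Proof of the Lower Bound of Theorem 4.1

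We may assume $c\ge3$. Use the disjoint layout of Appendix C.2 with $J=\min\{J_0,\lfloor(c-1)/2\rfloor\}$. Let $b$ be the largest integer with $2^bbJ\le c-1$. Then $(c-1)/4\le c'\le c-1$.

Take $X\times[b]$ as the new input space, and define the scores
$$
\tilde h^w_{v,k}(x,y)=h^w_{1,v,k}(x)\,1_{v_y=1}.
$$
By (T1) and (7), each component has complexity at most $Cm^{-1/2}$. Set the remaining $c-c'\ge1$ scores to zero, and give every example the label of one of them. For $x\in X_j$, the negative of the margin is
$$
\max_{v,k}\tilde h^w_{v,k}(x,y)=\frac{\epsilon_j}2\big(1+w_j(\beta_j(x))_y\big).
$$

Changing the sign of all functions, or subtracting a fixed function, leaves the Rademacher complexity unchanged. Level $j$ has $bc'd_j$ pairs $(\beta,y)$, each of probability $1/(Jbc'd_j)\ge1/m$. Using the random target as in Appendix C.3, the expected complexity of the margins is at least
$$
\frac1{2m}\sum_{j=1}^J\epsilon_j\cdot bc'd_j\cdot\frac12\sqrt{\frac m{Jbc'd_j}}-\frac2m=\frac14\sqrt{\frac{Jbc'}m}-\frac2m.
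$$
Thus $\kappa_{\rm mar}\gtrsim\sqrt{Jbc}$. If $J<J_0$ or $c\le(\log m)/L$, then $J\gtrsim c$, and so $\kappa_{\rm mar}\gtrsim c$. If $J=J_0$, the maximality of $b$ gives $b\gtrsim(\log c)/L$, and so $\kappa_{\rm mar}\gtrsim L^{-1}\sqrt{c\log c\,\log m}$. ∎

## E. Proof of Theorem 5.2

**Upper bounds.** Let $\boldsymbol\rho$ attain $\mathsf A=\mathsf A(\mathbf r)$. Monotonicity gives $\|u\|\le\max_k|u_k|/\rho_k$. Applying (3) to the components $h_k/\rho_k$ proves the general bound.

For $\ell_p$ with $p\le2$, let $\frac1\alpha=\frac1p-\frac12$ and $a_k=r_k^{1-\nu}$, where $\frac1\nu=1+\frac1\alpha$. Hölder's inequality gives $\|u\|_p\le\|a\|_\alpha\|(u_k/a_k)_k\|_2$. By (T1),
$$
\mathsf K(\mathbf r)\le\sqrt2\,\|a\|_\alpha\sum_k\frac{r_k}{a_k}=\sqrt2\,\|\mathbf r\|_\nu .
$$

**Lower bounds.** Let $\omega_k=r_k^2/(\rho_k^2\mathsf A^2)$, so that $\sum_k\omega_k=1$. First-order optimality of $\boldsymbol\rho$ gives $\sum_k\omega_k(u_k-\rho_k)/\rho_k\le0$ for all $u\ge0$ with $\|u\|\le1$. Hence
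$$
\|u\|\ge\sum_k\frac{\omega_k|u_k|}{\rho_k}\quad\text{for all }u\in\mathbb R^c.\tag{13}
$$

The weights below $1/(2c)$ sum to at most $1/2$. Grouping the others dyadically gives a number $\omega$ and $s$ indices with $\omega_k\ge\omega$, such that $s\omega\gtrsim1/\log c$. For $\ell_p$ and equal $r_k$, we instead take all $c$ indices, with $s\omega=1$.

Use Lemma B.4(a) with $b=1$, a single input, and $Y=[K]$. On the chosen indices, let $h^w_k=r_k\sqrt m\,\mathrm{Enc}(w)_k$ for $w\in\{\pm1\}^K$. Set the other components to zero. Then $\overline{\mathfrak R}_m(H_k)\le r_k$.

By (13), distinct hypotheses are at distance at least $\frac12\sqrt m\,\mathsf A\,s\omega^{3/2}$. Therefore $\Phi(h^w,y)=\frac14\sqrt m\,\mathsf A\,s\omega^{3/2}w_y$ extends to a 1-Lipschitz loss. With uniform labels, Lemma B.4(b) gives
$$
\mathbb E\,\widehat{\mathfrak R}_S(\Phi\circ H)\ge\tfrac18\,\mathsf A\,s\omega^{3/2}\sqrt K\gtrsim(s\omega)^{3/2}\mathsf A .
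$$
This proves both lower bounds. ∎
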